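\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem*{hyp}{Hypothesis H}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\e}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\supp}{{\rm supp}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\innerp}[1]{\langle #1\rangle}

\begin{document}
\title{Sparse recovery under RIP simulates sequential computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the restricted isometry property (RIP), orthogonal multi-matching pursuit recovers slowly-decaying $s$-sparse signals in far fewer than $s$ iterations. Xu asked whether this holds for all sparse signals. We study the question for arbitrary algorithms that know the matrix in advance. Our main result is that recovery under RIP can execute any program. A computation with $S$ bits of memory and $T$ steps is encoded by an RIP matrix with $N=2^{O(\sqrt{S\log T})}$ columns and $O(s\log(N/s))$ rows, and by signals of dynamic range $C_0=2^{O(ST)}$. Hence, if iterated hashing is inherently sequential, every decoder of polynomial size needs $s^{\Omega(1)}$ parallel rounds, and the $\log C_0$ rounds given by linear convergence cannot be reduced to $(\log C_0)^\theta$ for any $\theta<1$. For algorithms that branch on polynomially many tests of bounded degree, which include the usual greedy methods and ReLU networks, we prove a sharp unconditional bound: $\Omega(s)$ rounds are needed for every full spark $m\times N$ matrix with $N\geq m^2$. Finally, a few additional rows remove both obstructions.
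\end{abstract}
\maketitle

\section{Introduction}

\subsection{Greedy Recovery and the Decay of the Signal}

Let $A$ be an $m\times N$ matrix with $\ell_2$-normalized columns $a_1,\ldots,a_N$, and let $\Sigma_s$ be the set of vectors with at most $s$ non-zero entries. Sparse recovery asks for $\x\in\Sigma_s$ given $\y=A\x$. Matrices and vectors are real unless stated otherwise, and $\log$ has base $2$. The matrix $A$ satisfies $(s,\delta)$-RIP if
$$
(1-\delta)\|\x\|_2^2\leq\|A\x\|_2^2\leq(1+\delta)\|\x\|_2^2\qquad\text{for all }\x\in\Sigma_s .
$$
It has {\em full spark} if any $m$ of its columns are linearly independent.

\begin{defn}
The {\em dynamic range} of $\x\neq0$ is the ratio of the largest to the smallest modulus of its non-zero entries. For $\alpha>1$, the vector $\x$ is {\em $\alpha$-decaying} if, when these moduli are listed in decreasing order, each is at least $\alpha$ times the next.
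\end{defn}

The known bounds on the number of iterations under RIP are of two kinds. Those of the first kind hold for all signals and are linear in $s$. Zhang \cite{zhang} proved that orthogonal matching pursuit (OMP) needs at most $30s$ iterations under $(31s,1/3)$-RIP, and Wang and Shim \cite{wangshim} obtained $\lceil2.8s\rceil$ for a smaller RIP constant. Orthogonal multi-matching pursuit, ${\rm OMMP}(M)$, adds the $M$ columns most correlated with the residual before each least squares step \cite{liutem}. The bound given for it in \cite{xu,wkls} is $\max\{s,8s/M\}$.

Bounds of the second kind can be much smaller than $s$, but they require the dynamic range to be at most some $C_0$. For ${\rm OMMP}(M)$, Xu \cite{xu} gives $O(C_0^2s/M)$ iterations when $M\leq\sqrt s$, and $O(C_0^2\log s)$ iterations when $M$ is of order $s/C_0^2$. CoSaMP \cite{cosamp}, subspace pursuit \cite{sp} and iterative hard thresholding (IHT) \cite{iht} converge linearly, and so they find the support in $O(\log(sC_0))$ iterations.

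Question 2 of \cite{xu} asks whether $O(s/M)$ iterations suffice for every signal. Section 3 of that paper reports experiments in which some fast-decaying signals take $s$ iterations whatever $M$ is. The matter is important because the work inside one iteration can be shared among processors, while the iterations must follow one another. One would like to know whether the slowness belongs to OMMP or to the recovery problem itself.

The lower bounds that we know do not decide this. Linear programming \cite{dlr} and the superincreasing knapsack problem \cite{kr} are P-complete, but the reductions do not produce RIP matrices. The optimality of linear convergence shown in \cite{alista} concerns one network architecture.

\subsection{Parallel Recovery and Main Results}

We let the algorithm depend on $A$ in an arbitrary way, so that preprocessing and training are free. We ask two questions.
\begin{enumerate}[{\bf Question} A]
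\item {\em Can a better greedy rule recover all $s$-sparse signals from a typical matrix in $o(s)$ iterations?}
\item {\em Under RIP, can an algorithm of any kind, with polynomially many processors, substantially improve on $\log C_0$ iterations, or recover all $s$-sparse signals in $s^{o(1)}$ iterations?}
\end{enumerate}

For Question A we count only the decisions that an algorithm makes.

\begin{defn}
A {\em $(p,d)$-algorithm} works in rounds. In each round it chooses at most $p$ real polynomials of degree at most $d$ and learns their signs ($+$, $0$ or $-$) at $\y$. The choice may depend in any way on $A$ and on the earlier signs. At the end it names a set $\Lambda$ of fewer than $N-s$ indices. It {\em succeeds} on $\x$ if $\supp(\x)\subset\Lambda$. If $A$ and $\x$ are complex, the variables of the polynomials are the real and imaginary parts of $\y$.
\end{defn}

Once the earlier selections are fixed, the correlations $h_j$ in OMMP are linear in $\y$. So one iteration is one round, with the tests $h_i\pm h_j$ in the real case and $\abs{h_i}^2-\abs{h_j}^2$ in the complex case. In the same way, an iteration of CoSaMP, subspace pursuit or IHT takes $O(1)$ rounds with $d\leq2$. A layer of a ReLU network of width $p$ is one round with $d=1$. The next theorem answers Question A in the negative.

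\begin{thm}\label{th:tests}
Let $A$ be a real or complex matrix with at most $\beta(N-s)$ columns in any hyperplane through the origin, and let $\alpha>1$. Let $g\geq d\geq 1$ be integers with
\begin{equation}\label{eq:g}
p\binom{g}{d-1}\beta^{\,g-d+1}<1 .
\end{equation}
If a $(p,d)$-algorithm succeeds within $R$ rounds on all $\alpha$-decaying $\x\in\Sigma_s$, then $R\geq s/g$. In particular, if $A$ has full spark, $s\leq m$ and $N\geq5m$, then
\begin{equation}\label{eq:R}
R\,\geq\,\frac{s}{3\left(d+\log p/\log(N/m)\right)} .
\end{equation}
\end{thm}

Gaussian matrices have full spark almost surely, and so does every partial Fourier matrix of prime order \cite{tao}. For a real full spark matrix with $N>8m^3$, the values $p=N^2$, $d=1$, $g=3$ satisfy \eqref{eq:g}. Thus ${\rm OMMP}(M)$ needs at least $s/3$ iterations for every $M\leq s$. When $N\geq m^2$, a ReLU network of width $N^{O(1)}$ that inverts a full spark matrix on $\Sigma_s$ has depth $\Omega(s)$.

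The bound is sharp. One round of $N^{k+2}$ linear tests can carry out $k$ iterations of OMP, by making the comparisons for all index sets that might be reached. So, by \cite{zhang} and \eqref{eq:R}, if a real full spark matrix satisfies $(31s,1/3)$-RIP, $N\geq m^2$ and $p\geq N^3$, then the optimal number of rounds for $d=1$ has order $\lceil s\log N/\log p\rceil$.

The restriction on the degree is necessary. For a Vandermonde matrix, Prony's method finds the support in one round from determinants of order about $s$. Theorem \ref{th:tests} also says little about interior point or reweighted least squares methods, whose iterates have high degree, and nothing about algorithms that work on the bits of $\y$. To cover them all in Question B, we use Boolean circuits of fan-in two.

\begin{defn}
Let $C_0\geq2$ and $L:=mN\log C_0$. An {\em $R$-round decoder of exponent $\nu$} for $(A,s,C_0)$ is a circuit of size at most $L^\nu$ and depth at most $R(\log L)^\nu$ with the following property. If its input is an integer vector $\y=A\x$ with entries of at most $L$ bits, where $\x\in\Sigma_s$ has dynamic range at most $C_0$, then its output is the indicator vector of $\supp(\x)$.
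\end{defn}

One round is enough for matrix products, sorting, determinants and exact least squares \cite{berkowitz}. Under $(3s,1/10)$-RIP, IHT gives a decoder with $\log C_0$ rounds and an absolute exponent (Lemma \ref{le:iht}). We show that so many rounds may be spent on running a program.

\begin{defn}
An {\em $(n,w,T)$-program} acts on $n\geq4$ registers of $w$ bits each. For $t=1,\ldots,T$, its $t$-th instruction addresses three distinct registers and replaces their contents $\omega\in\Omega:=\{0,1\}^{3w}$ by $f_t(\omega)$, where $f_t:\Omega\to\Omega$ is an arbitrary map. If the registers initially hold $\bu\in\{0,1\}^{nw}$, we write $\omega_t(\bu)$ for the word read by the $t$-th instruction.
\end{defn}

Our main theorem turns any such program into an RIP matrix. The measurements encode the input, and the support of the signal records the whole execution.

\begin{thm}\label{th:main}
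Let an $(n,w,T)$-program, an integer $K\geq1$ and $\delta\in(0,1)$ be given. Let $q$ be the least power of $4$ with $q\geq2^{13}KTw^2/\delta$, and set
$$
P:=q^{2n-6},\qquad s:=TP,\qquad N:=8^ws .
$$
There is an $m\times N$ matrix $A$ with $m=O(K\delta^{-2}s\log(N/s))$ which satisfies $(Ks,\delta)$-RIP. Its columns are normalized and are indexed by $\{1,\ldots,T\}\times\Omega\times\{1,\ldots,P\}$. For each $\bu\in\{0,1\}^{nw}$ there is a signal $\x(\bu)\in\Sigma_s$ such that
\begin{enumerate}[{\rm (i)}]
\item $\supp(\x(\bu))=\{(t,\omega_t(\bu),i):1\leq t\leq T,\ 1\leq i\leq P\}$;
\item the dynamic range of $\x(\bu)$ is at most $2^{nw}s^2(2^{2w+8}/\delta)^T$;
\item $A\x(\bu)$ is an integer vector with entries of modulus at most $N^2$, and a circuit of size $(mN)^{O(1)}$ and depth $O(\log N)$ computes it from $\bu$.
\end{enumerate}
All implied constants are absolute.
\end{thm}

The point is that $N$ can be far smaller than the number $2^{nw}$ of memory states. A {\em straight-line program} with $S$ bits of memory is a list of steps, each of which overwrites one bit by a Boolean function of two bits. Balancing $n$ against $w$ gives the following statement.

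\begin{thm}\label{th:speed}
Fix $K$, $\delta$ and $\nu$. There is a constant $c$ with the following property. For each straight-line program with $S$ bits of memory and $T$ steps, where $2\leq S\leq T\leq2^S$, there are $s\geq T$, $C_0\geq 2$ and a matrix $A$ satisfying $(Ks,\delta)$-RIP with
$$
s\leq N\leq2^{c\sqrt{S\log T}},\qquad m\leq c\,s\log(N/s),\qquad\log C_0\leq c\,ST .
$$
If $(A,s,C_0)$ has an $R$-round decoder of exponent $\nu$, where $R\geq1$, then the final memory of the program is computed from the initial memory by a circuit of size at most $2^{c\sqrt{S\log T}}$ and depth at most $R\,S^c$.
\end{thm}

Suppose, for example, that all sparse signals could be recovered under RIP in $(\log N)^{O(1)}$ rounds. Then every program with $S$ bits of memory and $S^k$ steps would have a circuit of size $2^{O(\sqrt{kS\log S})}$ whose depth is a fixed power of $S$, independent of $k$. A table of all values achieves such a depth with about $2^S$ gates. We know of no general method that does it with $2^{o(S)}$ gates, and hash chains are believed to admit none.

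\begin{hyp}
There are $b>0$ and maps $F_S:\{0,1\}^S\to\{0,1\}^S$, computed by straight-line programs with $O(S)$ bits of memory and $S^{O(1)}$ steps, such that the following holds for large $S$ and all $T\leq2^{bS}$. Every circuit of size at most $2^{bS}$ for the $T$-th iterate of $F_S$ has depth at least $T/S^{1/b}$.
\end{hyp}

This is a worst-case form, with exponential security, of the assumption that iterating a hash function is inherently sequential \cite{mmv,bbbf}. It is modeled on a random function given as an oracle, for which $T$ rounds of queries are needed. Under it, both parts of Question B have a negative answer.

\begin{cor}\label{co:hard}
Assume Hypothesis H. Fix $K$, $\delta$, $\nu$ and $\theta\in[0,1)$. Then there are $\gamma>0$ and triples $(A,s,C_0)$, with $s$ arbitrarily large, such that $A$ satisfies $(Ks,\delta)$-RIP, $m=O(s\log(N/s))$, and every decoder of exponent $\nu$ needs more than
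$$
s^\gamma(\log C_0)^\theta
$$
rounds.
\end{cor}

An approximation to $\x$ with relative error $\varepsilon=1/(10\sqrt s\,C_0)$ reveals the support. So the corollary also rules out reaching relative error $\varepsilon$ in $(\log(1/\varepsilon))^\theta$ rounds. In this sense, linear convergence is the best global rate that RIP can guarantee.

\begin{remark}
Theorems \ref{th:tests}--\ref{th:speed} are unconditional, but Corollary \ref{co:hard} is not. Some hypothesis is unavoidable at present, since an unconditional version would show that circuits of polynomial size cannot always be reduced to polylogarithmic depth. We do not prove P-completeness, and Hypothesis H is a stronger assumption than ${\rm P}\neq{\rm NC}$. The exponent $\gamma$ that we obtain decreases as $\nu$ grows. The corollary concerns the matrices that we construct and makes no claim about Gaussian matrices.
\end{remark}

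\begin{remark}
The hard instances need no long numbers. Before normalization, the matrix in Theorem \ref{th:main} is a multiple of an integer matrix whose entries have $O(nw+n\log q)$ bits. Its rows are independent samples from one distribution, and the proof is unchanged if polynomially many further samples are added.
\end{remark}

\begin{remark}
Several ingredients come from earlier work. The proof of Theorem \ref{th:tests} follows a generic path in a decision tree, which is a classical device \cite{bcs}. In Theorem \ref{th:main}, a register is stored as a column of DeVore's matrix \cite{devore}, in the manner of a quantum fingerprint \cite{bcww}. Harrow, Hassidim and Lloyd \cite{hhl} encoded the history of a linear computation, with geometric weights, as the solution of a linear system. The RIP for incoherent subspaces was studied in \cite{adr} for a different random model, and Lemma \ref{le:bases} uses the decoupling argument of \cite{rv}. To our knowledge, the use of sparse recovery to open one fingerprint inside a tensor product is new.
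\end{remark}

\section{Outline of the construction}

This section explains the idea of Theorem \ref{th:main}. The proof is in Appendix \ref{ap:main}.

The usual reductions treat one gate at a time, and RIP forbids this. Suppose that a gate has one atom for each pair of input bits, and that this atom is a sum of contributions from the two inputs. Then $a_{00}+a_{11}=a_{01}+a_{10}$, so four columns are dependent. One atom for each state of the whole memory avoids the dependence. But it makes $N$ so large that the decoder can tabulate the program.

We take a middle course. To a word $u$ of $w$ bits we assign a unit vector $\varphi(u)$, its fingerprint. The $2^w$ fingerprints are nearly orthogonal, although their dimension is only polynomial in $w$ and $T$. The memory is represented by
$$
\Psi(\bu)=\varphi(u_1)\otimes\cdots\otimes\varphi(u_n).
$$
If the addressed registers hold $\omega$, then $\Psi(\bu)$ lies in a $P$-dimensional subspace $Y_\omega$ which does not depend on the other registers. We put a basis of each $Y_\omega$ into the dictionary. The sparse representation of $\Psi(\bu)$ then uses one basis only. Its position gives $\omega$, and its coefficients carry the other registers. The next state is a linear function of this representation, even though $f_t$ is arbitrary.

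Two points remain. First, RIP must hold for all sparse vectors, including those that take a few columns from each of very many subspaces. We obtain this by choosing the bases independently at random. Second, consecutive steps must be linked without harming RIP. We give the link a small weight, and this is why the signal decays from one step to the next.

\section{Extension}

Theorem \ref{th:tests} needs every non-zero vector in the row space of $A$ to have many non-zero entries, and Corollary \ref{co:hard} concerns what follows from RIP alone. It is natural to ask what happens when the matrix may be designed. Non-iterative decoders exist if one allows more measurements \cite{lotfi}, or asks only for a guarantee for each fixed signal \cite{nakos}. Expander matrices allow noiseless recovery in $O(\log s)$ parallel iterations \cite{mt}. Combining the median iteration of \cite{bir} with IHT gives a uniform and stable statement.

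\begin{thm}\label{th:rows}
Suppose that $N\geq3s$ and that $A$ satisfies $(3s,1/10)$-RIP. One can append $O(s\log(N/s))$ rows, which do not depend on $A$, so that the new matrix $\tilde A$ satisfies $(3s,1/5)$-RIP and the following holds. For every $\x\in\Sigma_s$ and every $\e$, a vector $\hat\x$ with
$$
\|\hat\x-\x\|_2\leq6\|\e\|_2
$$
is obtained from $\tilde A\x+\e$ in $O(\log(2s)\log N)$ iterations, each consisting of matrix-vector products and comparisons.
\end{thm}

Thus fast-decaying signals can be recovered in parallel from the optimal order of measurements. What makes this possible is the sparsity of the new rows, which RIP does not detect.

\appendix

\section{Lemmas}

The first lemma is used for Theorem \ref{th:tests}, the next two for Theorem \ref{th:main}, and the last for the upper bounds.

\begin{lem}\label{le:poly}
Let $A$, $\beta$ and $g$ be as in Theorem \ref{th:tests}. Let $\x\in\Sigma_s$, and let at most $p$ non-constant real polynomials of degree at most $d$ be given. Then there is a set $J$ of at most $g$ indices, disjoint from $\supp(\x)$, such that none of the polynomials vanishes identically on $A\x+{\rm span}\{a_j:j\in J\}$.
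\end{lem}

\begin{proof}
Draw $j_1,\ldots,j_g$ independently and uniformly from the complement of $\supp(\x)$, and let $J$ be the set of these indices. Fix one polynomial $f$, and let $F$ be its homogeneous part of top degree. For $k=1,\ldots,g$, as long as $F$ is not constant, we try to replace $F$ by a non-zero directional derivative $\partial_\bv F$, where $\bv$ is a scalar multiple of $a_{j_k}$. If all these derivatives are zero, we keep $F$ and call step $k$ a miss.

The vectors $\bv$ with $\partial_{\lambda\bv}F=0$ for all scalars $\lambda$ form a proper subspace, over the real or the complex field as the case may be. It contains at most $\beta(N-s)$ columns. So, given the past, each step is a miss with probability at most $\beta$. If $F$ never becomes constant, then at least $g-d+1$ steps are misses. This has probability at most $\binom{g}{d-1}\beta^{g-d+1}$.

Otherwise, a derivative of $f$ of order $\deg f$, taken along directions in ${\rm span}\{a_j:j\in J\}$, is a non-zero constant. Then $f$ does not vanish identically on any translate of this span. A union bound and \eqref{eq:g} finish the proof.
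\end{proof}

We use the following standard facts. The unit sphere of an $r$-dimensional Euclidean space has a $1/4$-net with at most $9^r$ points. The maximum modulus of a quadratic form on the sphere is at most twice its maximum modulus on such a net.

\begin{lem}\label{le:bases}
Let $\Phi_\omega$, $\omega\in\Omega$, be $Q$ unit vectors with $\abs{\innerp{\Phi_\omega,\Phi_{\omega'}}}\leq\mu$ for $\omega\neq\omega'$, where $\mu>0$. Let $U_\omega$ be independent Haar distributed orthogonal $P\times P$ matrices, and let $k\geq1$ be an integer. With probability at least $9/10$, every $kP$-sparse vector $\bv=(\bv_\omega)_{\omega\in\Omega}\in\R^{QP}$ satisfies
$$
\left|\,\Big\|\sum_\omega\Phi_\omega\otimes U_\omega\bv_\omega\Big\|_2^2-\|\bv\|_2^2\right|\leq16\mu k(\ln Q+8)\,\|\bv\|_2^2 .
$$
\end{lem}

\begin{proof}
We may assume $k\leq Q$. Fix a unit vector $\bv$. We can write $U_\omega\bv_\omega=\|\bv_\omega\|_2\,\zeta_\omega$, where the $\zeta_\omega$ are independent and uniform on the unit sphere of $\R^P$. The quantity to be bounded is the modulus of
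$$
Z:=\sum_{\omega\neq\omega'}\Gamma_{\omega\omega'}\innerp{\zeta_\omega,\zeta_{\omega'}},\qquad
\Gamma_{\omega\omega'}:=\innerp{\Phi_\omega,\Phi_{\omega'}}\|\bv_\omega\|_2\|\bv_{\omega'}\|_2 .
$$
Note that $\sum_{\omega\neq\omega'}\Gamma_{\omega\omega'}^2\leq\mu^2$. For $I\subset\Omega$, let $Z_I$ be the part of the sum with $\omega\in I$ and $\omega'\notin I$. Then $Z$ is the average of $4Z_I$ over all $I$, and Jensen's inequality gives
$$
\E e^{\lambda Z}\leq\max_I\E e^{4\lambda Z_I},\qquad\lambda\in\R .
$$

A coordinate of $\zeta_\omega$ is symmetric, and its moment of order $2j$ is
$$
\frac{(2j-1)!!}{P(P+2)\cdots(P+2j-2)}\leq\frac{(2j-1)!!}{P^j}.
$$
Hence $\E e^{\innerp{\xi,\zeta_\omega}}\leq\E e^{\innerp{\xi,\bg_\omega}/\sqrt P}$ for every $\xi\in\R^P$, where $\bg_\omega$ is a standard Gaussian vector. Since $Z_I$ is affine in each $\zeta_\omega$, we can replace these vectors one at a time by independent vectors $\bg_\omega/\sqrt P$ without decreasing $\E e^{4\lambda Z_I}$.

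Let $\sigma_i$ be the singular values of $(\Gamma_{\omega\omega'})_{\omega\in I,\,\omega'\notin I}$, so that $\sum_i\sigma_i^2\leq\mu^2$. After the replacement, $Z_I$ has the law of $P^{-1}\sum_i\sigma_i\sum_{l=1}^Pg_{il}g'_{il}$ with independent standard Gaussian variables. Recall that $\E e^{tgg'}=(1-t^2)^{-1/2}$ for $\abs t<1$. For $\lambda=\pm P/(8\mu)$ we obtain
$$
\E e^{4\lambda Z_I}\leq\prod_i\left(1-\frac{\sigma_i^2}{4\mu^2}\right)^{-P/2}\leq\left(\frac34\right)^{-P/2}\leq e^P .
$$
By Markov's inequality,
$$
\Prob\big(\abs Z>8\mu k(\ln Q+8)\big)\leq2\exp\big(P-kP(\ln Q+8)\big).
$$

There are at most $(eQ)^{kP}$ supports of size $kP$. Taking a $1/4$-net for each gives at most $(25Q)^{kP}$ vectors in all. The probability that $\abs Z>8\mu k(\ln Q+8)$ for one of them is at most $2\exp(kP(\ln25-7))<1/10$. Passing from the nets to the spheres doubles the bound.
\end{proof}

The next lemma is the standard argument of \cite{bddw}.

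\begin{lem}\label{le:jl}
Let $G$ be a matrix with $N$ columns, let $1\leq r\leq N$ and let $0<\eta<1$. Let $\Pi$ have $m\geq C\eta^{-2}r\ln(eN/r)$ rows of independent random signs, where $C$ is a large absolute constant. With probability at least $1/2$,
$$
(1-\eta)\|G\bv\|_2\leq m^{-1/2}\|\Pi G\bv\|_2\leq(1+\eta)\|G\bv\|_2\qquad\text{for all }\bv\in\Sigma_r .
$$
\end{lem}

\begin{proof}
For a fixed unit vector $\xi$, the probability that $\abs{m^{-1}\|\Pi\xi\|_2^2-1}>\eta/2$ is at most $2e^{-c_0\eta^2m}$ with an absolute constant $c_0>0$ \cite{ach}. The set $G\Sigma_r$ is a union of at most $(eN/r)^r$ subspaces of dimension at most $r$. Apply a union bound to $1/4$-nets of their unit spheres.
\end{proof}

Let $\mathcal H_s$ keep $s$ entries of largest modulus and set the others to zero. The following analysis of IHT is known \cite{iht,fr}, and we include it for completeness.

\begin{lem}\label{le:iht}
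\begin{enumerate}[{\rm (i)}]
\item Let $B$ satisfy $(3s,1/5)$-RIP, let $\x,\x'\in\Sigma_s$ and let $\y=B\x+\e$. Then $\x'':=\mathcal H_s(\x'+B^\top(\y-B\x'))$ satisfies
$$
\|\x''-\x\|_2\leq\tfrac25\|\x'-\x\|_2+3\|\e\|_2 .
$$
\item If $A$ satisfies $(3s,1/10)$-RIP, then $(A,s,C_0)$ has a decoder with $\log C_0$ rounds whose exponent is an absolute constant.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\bv$ be the restriction of $\x'+B^\top(\y-B\x')$ to $U:=\supp(\x)\cup\supp(\x'')$. Then $\|\x''-\bv\|_2\leq\|\x-\bv\|_2$, so
$$
\|\x''-\x\|_2\leq2\|\bv-\x\|_2=2\big\|\big((I-B^\top B)(\x'-\x)+B^\top\e\big)_U\big\|_2 .
$$
The set $U\cup\supp(\x')$ has at most $3s$ elements. By RIP, the right side is at most $\frac25\|\x'-\x\|_2+2\sqrt{6/5}\,\|\e\|_2$.

(ii) Round $A$ to a dyadic matrix $B$ with $\|A-B\|\leq1/(100\sqrt s\,C_0)$ in operator norm. Then $B$ satisfies $(3s,1/5)$-RIP, and $\y=B\x+\e$ with $\|\e\|_2\leq\|\x\|_\infty/(100C_0)$. Starting from $0$, after $O(\log(sC_0))$ steps of (i) we have a vector $\hat\x$ with $\|\hat\x-\x\|_2\leq\|\x\|_\infty/(10C_0)$. Then $\supp(\x)$ is the set of $j$ with $\abs{\hat\x_j}>\|\hat\x\|_\infty/(2C_0)$. In exact arithmetic all numbers have $L^{O(1)}$ bits, so each step has a circuit of size $L^{O(1)}$ and depth $(\log L)^{O(1)}$. Since $s\leq L$, the claim follows.
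\end{proof}

\section{Proof of Theorem \ref{th:tests}}

\begin{proof}
Suppose that $Rg\leq s-1$. Constant tests carry no information, so we ignore them. We construct $\x^0=0,\x^1,\ldots,\x^R$ with two properties. The vector $\x^t$ is $\alpha$-decaying and has at most $tg$ non-zero entries. On input $A\x^t$, every test made in the first $t$ rounds has a non-zero value.

Suppose that $\x^t$ has been found and $t<R$. By continuity, all inputs in a neighborhood of $A\x^t$ produce the same signs in the first $t$ rounds. They therefore lead to the same tests in round $t+1$. Let $J$ be given by Lemma \ref{le:poly} for these tests and for $\x^t$.

Among the vectors $\z$ supported on $J$, there is a non-empty open set on which $\x^t+\z$ is $\alpha$-decaying and $A(\x^t+\z)$ lies in this neighborhood. Indeed, it suffices that the entries of $\z$ be non-zero, small and rapidly decreasing. Each new test, evaluated at $A(\x^t+\z)$, is a non-zero real polynomial in the real coordinates of $\z$. Hence some $\z$ in the open set makes all of them non-zero. We put $\x^{t+1}:=\x^t+\z$.

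All inputs near $A\x^R$ lead to the same output $\Lambda$. Since $\#\Lambda<N-s$, there is an index $j\notin\Lambda\cup\supp(\x^R)$. Give $\x^R$ a sufficiently small non-zero entry at $j$. The result is an $\alpha$-decaying vector in $\Sigma_s$ on which the algorithm fails. This contradiction shows that $R\geq s/g$.

Now let $A$ have full spark, with $s\leq m$ and $N\geq5m$. We can take $\beta=m/(N-m)\leq1/4$. Then
$$
\binom g{d-1}\beta^{g-d+1}\leq2^g\beta^{g-d}\leq\beta^{g/2-d},
$$
so \eqref{eq:g} holds for $g=\lfloor2d+2\log p/\log(1/\beta)\rfloor+1$. Since $\log(1/\beta)\geq\frac23\log(N/m)$, we have $g\leq3(d+\log p/\log(N/m))$. This gives \eqref{eq:R}.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{ap:main}

\begin{proof}
Set $\eta:=\delta/40$ and $Q:=\#\Omega=8^w$.

\smallskip
{\em Step 1. The fingerprints.} Regard $u\in\{0,1\}^w$ as the list of coefficients of a polynomial $u(\cdot)$ of degree less than $w$ over the field $\mathbb F_q$. Let $\varphi(u)\in\R^{q^2}$ be $q^{-1/2}$ times the indicator vector of its graph $\{(z,u(z)):z\in\mathbb F_q\}$. This is a unit vector. Two distinct graphs have fewer than $w$ common points, so $0\leq\innerp{\varphi(u),\varphi(u')}\leq\mu:=w/q$ for $u\neq u'$.

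For $\omega=(u,u',u'')\in\Omega$ and $\bu=(u_1,\ldots,u_n)$ put
$$
\Phi_\omega:=\varphi(u)\otimes\varphi(u')\otimes\varphi(u''),\qquad
\Psi(\bu):=\varphi(u_1)\otimes\cdots\otimes\varphi(u_n).
$$
Then $\abs{\innerp{\Phi_\omega,\Phi_{\omega'}}}\leq\mu$ for $\omega\neq\omega'$. Let $\mathcal B\subset\R^P$ be the set of tensor products of $n-3$ fingerprints. We have $Q\cdot\#\mathcal B\leq2^{nw}$.

\smallskip
{\em Step 2. The bases.} Apply Lemma \ref{le:bases} with $k=KT$, so that $kP=Ks$. Since $\ln Q+8\leq11w$, the constant in that lemma is at most $176KTw^2/q\leq\eta$.

Let $\rho:=2^{-nw-1}P^{-2}$. As $P\geq3$, a coordinate of a uniform unit vector in $\R^P$ has density at most $\sqrt P/2$. So the probability that $\abs{(U_\omega^\top\bb)_i}<\rho$ for some $\omega$, some $\bb\in\mathcal B$ and some $i$ is at most $2^{nw}P^{3/2}\rho\leq1/2$. We fix matrices $U_\omega$ for which this does not happen and for which the conclusion of Lemma \ref{le:bases} holds.

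Round each $U_\omega$ to a dyadic matrix $V_\omega$ with $\|V_\omega-U_\omega\|\leq\eta\rho/4$. Then $\|V_\omega\|\leq2$, the matrix $V_\omega$ is invertible, and $\|V_\omega^{-1}-U_\omega^\top\|\leq\rho/2$. Hence
\begin{equation}\label{eq:entries}
\rho/2\leq\abs{(V_\omega^{-1}\bb)_i}\leq2\qquad\text{for all }\omega\in\Omega,\ \bb\in\mathcal B,\ 1\leq i\leq P .
\end{equation}
The rounding changes $\sum_\omega\Phi_\omega\otimes U_\omega\bv_\omega$ by at most $\frac14\eta\rho\sqrt Q\,\|\bv\|_2\leq\eta\|\bv\|_2$. Therefore
\begin{equation}\label{eq:B}
\left|\,\Big\|\sum_\omega\Phi_\omega\otimes V_\omega\bv_\omega\Big\|_2-\|\bv\|_2\right|\leq2\eta\|\bv\|_2\qquad\text{for all $Ks$-sparse }\bv\in\R^{QP}.
\end{equation}

\smallskip
{\em Step 3. Linking the instructions.} Let $O_t$ be the orthogonal map of $(\R^{q^2})^{\otimes n}$ that moves the first three tensor factors to the positions addressed by instruction $t$ and keeps the order of the others. For $\bv\in\R^{QP}$ define
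$$
B_t\bv:=O_t\sum_\omega\Phi_\omega\otimes V_\omega\bv_\omega,\qquad
D_t\bv:=O_t\sum_\omega\Phi_{f_t(\omega)}\otimes V_\omega\bv_\omega .
$$
The Cauchy--Schwarz inequality gives $\|D_t\|\leq2\sqrt Q$. Let $\epsilon$ be the power of $2$ with $\eta/(4\sqrt Q)<\epsilon\leq\eta/(2\sqrt Q)$, and set
$$
G:=\begin{pmatrix}
B_1&&&\\
-\epsilon D_1&B_2&&\\
&\ddots&\ddots&\\
&&-\epsilon D_{T-1}&B_T
\end{pmatrix}.
$$
This matrix has $N=TQP$ columns. If $\bv\in\R^N$ is $Ks$-sparse, then so is each of its $T$ blocks, and \eqref{eq:B} applies to each of them. The part of $G$ below the block diagonal has norm at most $\eta$. Thus
\begin{equation}\label{eq:G}
\big|\,\|G\bv\|_2-\|\bv\|_2\big|\leq3\eta\|\bv\|_2\qquad\text{for all }\bv\in\Sigma_{Ks}.
\end{equation}

\smallskip
{\em Step 4. The signal.} Fix $\bu$. Let $\bu^t$ be the contents of the registers after $t$ instructions, so that $\bu^0=\bu$, and write $\omega_t=\omega_t(\bu)$. Let $\bb_t\in\mathcal B$ be the product of the fingerprints, at time $t-1$, of the registers that instruction $t$ does not address. These registers are not changed by it, so
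$$
O_t(\Phi_{\omega_t}\otimes\bb_t)=\Psi(\bu^{t-1}),\qquad O_t(\Phi_{f_t(\omega_t)}\otimes\bb_t)=\Psi(\bu^t).
$$
Define $\z=(\z^1,\ldots,\z^T)\in\R^N$ by
$$
\z^t_\omega:=\begin{cases}\epsilon^{t-1}V_\omega^{-1}\bb_t&\text{if }\omega=\omega_t,\\0&\text{otherwise.}\end{cases}
$$
Then $B_t\z^t=\epsilon^{t-1}\Psi(\bu^{t-1})$ and $\epsilon D_t\z^t=\epsilon^t\Psi(\bu^t)$. All blocks of $G\z$ after the first cancel, and
\begin{equation}\label{eq:Gz}
G\z=(\Psi(\bu),0,\ldots,0).
\end{equation}
By \eqref{eq:entries}, the support of $\z$ is the set in (i), and the dynamic range of $\z$ is at most $4\epsilon^{1-T}/\rho$.

\smallskip
{\em Step 5. Compressing and normalizing.} Apply Lemma \ref{le:jl} with $r=\min\{Ks,N\}$. It gives a sign matrix $\Pi$ with $m=O(K\delta^{-2}s\log Q)$ rows. By \eqref{eq:G}, the matrix $G':=m^{-1/2}\Pi G$ satisfies
$$
\big|\,\|G'\bv\|_2-\|\bv\|_2\big|\leq5\eta\|\bv\|_2=\tfrac\delta8\|\bv\|_2\qquad\text{for all }\bv\in\Sigma_{Ks}.
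$$
Let $W$ be the diagonal matrix of the column norms of $G'$, which lie in $[1-\delta/8,1+\delta/8]$, and put $A:=G'W^{-1}$. For unit vectors $\bv\in\Sigma_{Ks}$,
$$
1-\delta\leq\left(\frac{1-\delta/8}{1+\delta/8}\right)^2\leq\|A\bv\|_2^2\leq\left(\frac{1+\delta/8}{1-\delta/8}\right)^2\leq1+\delta .
$$
So $A$ has normalized columns and satisfies $(Ks,\delta)$-RIP. It does not depend on $\bu$.

Set $\x(\bu):=\sqrt m\,q^{n/2}\,W\z$. Then (i) holds. Since $1/\epsilon\leq2^{2w+8}/\delta$, the dynamic range of $\x(\bu)$ is at most
$$
8\epsilon^{1-T}/\rho=16\cdot2^{nw}P^2\epsilon^{1-T}\leq2^{nw}s^2(2^{2w+8}/\delta)^T,
$$
which is (ii).

\smallskip
{\em Step 6. The measurements.} By \eqref{eq:Gz},
$$
A\x(\bu)=\Pi\,\big(q^{n/2}\Psi(\bu),0,\ldots,0\big).
$$
The vector $q^{n/2}\Psi(\bu)$ has $q^{2n}$ entries, of which $q^n$ are $1$ and the others are $0$. Since $n\geq4$, we have $q^{2n}\leq P^4\leq N^4$. So $A\x(\bu)$ has integer entries of modulus at most $N^2$.

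Each entry of $q^{n/2}\Psi(\bu)$ is a conjunction of $n$ Boolean functions of $w$ bits. Any function of $w$ bits has a circuit of size $O(w2^w)$ and depth $O(w)$. Each entry of $A\x(\bu)$ is then a sum, with fixed signs, of at most $N^4$ bits, and such a sum has a circuit of size $N^{O(1)}$ and depth $O(\log N)$. This proves (iii).
\end{proof}

\section{Proofs of Theorem \ref{th:speed} and Corollary \ref{co:hard}}

\begin{proof}[Proof of Theorem \ref{th:speed}]
Here the implied constants depend only on $K$, $\delta$ and $\nu$. Put
$$
\ell:=\log T\in[1,S],\qquad w:=\lceil\sqrt{S\ell}\,\rceil\leq S,\qquad n:=\lceil S/w\rceil+3 .
$$
Distribute the $S$ bits among $n$ registers of $w$ bits, padding with zeros. A step of the straight-line program involves at most three registers, so it is one instruction. Append $n$ instructions with $f_t$ equal to the identity, which together address all registers. We obtain an $(n,w,T')$-program with $T\leq T'\leq4T$. The words read by its last $n$ instructions contain the final memory.

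Apply Theorem \ref{th:main} to this program, and let $C_0$ be the bound in (ii). Since $w\leq T$, we have $\log q=O(\ell)$. Also $n\ell\leq(\sqrt{S/\ell}+4)\ell\leq5\sqrt{S\ell}$. Hence
$$
\log N=O(w+n\ell)=O(\sqrt{S\ell}),\qquad\log C_0=O(nw+\log s+Tw)=O(ST).
$$
It follows that $\log L=O(\sqrt{S\ell})=O(S)$.

We compose three circuits. The first computes $A\x(\bu)$ from $\bu$, as in (iii). The second is the decoder, which returns $\supp(\x(\bu))$. The third reads off the words $\omega_t(\bu)$. By (i), a given bit of $\omega_t(\bu)$ is the disjunction of the outputs indexed by $(t,\omega,1)$, over those $\omega$ in which that bit equals $1$. The composition has size $L^{O(1)}=2^{O(\sqrt{S\ell})}$ and depth
$$
R(\log L)^\nu+O(\log N)\leq R\,S^{O(1)}. \qedhere
$$
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:hard}]
Let $c$ be given by Theorem \ref{th:speed}. We may suppose that the program for $F_S$ first clears its working bits and finally copies its result to its input bits, so that it can be iterated. Let it have $S'\in[S,c_1S]$ bits of memory and at most $S^{c_1}$ steps. Choose $\tau>0$ and $\gamma>0$ with
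$$
\tau\leq\min\{b,1/2\},\qquad c\sqrt{2c_1\tau}\leq b,\qquad\gamma b\leq(1-\theta)\tau/2 .
$$
Let $S$ be large and let $T_0:=\lfloor2^{\tau S}\rfloor$. The $T_0$-th iterate of $F_S$ has a program with $S'$ bits of memory and $T\geq T_0$ steps, where $S'\leq T\leq2^{2\tau S}\leq2^{S'}$. Let $(A,s,C_0)$ be the triple that Theorem \ref{th:speed} assigns to it. Then
$$
T_0\leq s\leq2^{c\sqrt{S'\log T}}\leq2^{bS},\qquad\log C_0\leq T_0\,S^{O(1)} .
$$
A decoder with $s^\gamma(\log C_0)^\theta$ rounds would give a circuit for this iterate of size at most $2^{bS}$ and depth at most
$$
2^{\gamma bS}\,T_0^\theta\,S^{O(1)}\leq2^{(1+\theta)\tau S/2}\,S^{O(1)}.
$$
For large $S$ this is less than $T_0/S^{1/b}$, contrary to Hypothesis H.
\end{proof}

\section{Proof of Theorem \ref{th:rows}}

\begin{proof}
We use a lossless expander \cite[Chapter 13]{fr}. This is a matrix $H$ of zeros and ones with $O(s\log(N/s))$ rows and $N$ columns. Each column has $\Delta=O(\log N)$ ones, and any set $U$ of at most $2s$ columns meets at least $\frac{15}{16}\Delta\,\#U$ rows. It follows that at most $\frac18\Delta\,\#U$ of the ones in these columns share their row with another column of $U$.

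We append $\tau H$ to $A$, where $\tau:=1/(4\sqrt{\Delta N})$. Since $\|\tau H\|^2\leq1/16$, the matrix $\tilde A$ satisfies $(3s,1/5)$-RIP.

Let $Z$ be a set of $k\leq s$ indices. Call a column $j$ {\em bad} for $Z$ if at least half of its $\Delta$ rows meet $Z\setminus\{j\}$. We claim that at most $k/2$ columns are bad. This is clear if $k=0$. Otherwise, suppose that there are $\lfloor k/2\rfloor+1\leq k$ bad columns, and let $U$ consist of them and $Z$. Then $\#U\leq2k$, while more than $\Delta k/4$ ones in the columns of $U$ share their row. This contradiction proves the claim.

The new rows give $\y'=H\x+\e'$ with $\|\e'\|_\infty\leq\|\e\|_2/\tau$. For a vector $\bv$, let ${\rm med}(\bv)_j$ be a median of its entries in the rows of column $j$. Put
$$
\x^0:=0,\qquad\x^{t+1}:=\x^t+{\rm med}(\y'-H\x^t).
$$
We show by induction that $\x-\x^t=\z+\bg$ for some $\z$ and $\bg$ with
$$
\#\supp(\z)\leq s/2^t,\qquad\|\bg\|_\infty\leq(N+2)^t\|\e'\|_\infty .
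$$
This holds for $t=0$. If it holds for $t$, then $\y'-H\x^t=H\z+(H\bg+\e')$. Suppose that $j$ is not bad for $\supp(\z)$. Then $H\z$ equals $\z_j$ in more than half of the rows of $j$. So the median differs from $\z_j$ by at most $N\|\bg\|_\infty+\|\e'\|_\infty$, and
$$
\abs{(\x-\x^{t+1})_j}\leq(N+1)\|\bg\|_\infty+\|\e'\|_\infty\leq(N+2)^{t+1}\|\e'\|_\infty .
$$
The entries of $\x-\x^{t+1}$ at the bad columns form the new $\z$, and the induction is complete.

For $t=\lfloor\log s\rfloor+1$ we have $\z=0$, and so
$$
\|\mathcal H_s(\x^t)-\x\|_2\leq2\|\x^t-\x\|_2\leq N^{O(\log(2s))}\|\e\|_2 .
$$
Starting from $\mathcal H_s(\x^t)$, apply $k$ steps of Lemma \ref{le:iht}(i) with $B=\tilde A$. The error is then at most $\big((2/5)^kN^{O(\log(2s))}+5\big)\|\e\|_2$. For a suitable $k=O(\log(2s)\log N)$, this is at most $6\|\e\|_2$.
\end{proof}

\end{document}
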